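\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\rest}[2]{#1\!\!\restriction_{#2}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CSb}{\overline{\Theta}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\noi}{\noindent}

\begin{document}

\begin{center}
{\Large \textbf{\boldmath
The Sharp Loss of Partial Randomness in the $\Omega$ Number
Based on $T$-Compressible Strings
}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noi\textbf{Abstract.}
For an optimal prefix-free machine $V$ and a real $T\in(0,1)$, Tadaki defined
$\CSb_V(T)$ as the sum of $2^{-\abs{s}}$ over the strings $s$ which $V$
compresses to fewer than $T\abs{s}$ bits. He proved that, if $T$ is
left-computable, the first $n$ bits of this real have program-size complexity
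at least $Tn-O(1)$. We determine how much of this bound survives without the
hypothesis on $T$. Fix rationals $0<\sigma<\tau<1$. For every $\beta<1$ we
construct a machine $V$ for which the complexity drops to $Tn-\beta\log_2 n$
infinitely often, for a comeager set of $T\in(\sigma,\tau)$ containing a
limit-computable real. Conversely, for every $V$ there is $\beta<1$ such that
the complexity is at least $Tn-\beta\log_2 n-O(1)$ for all $T\in(\sigma,\tau)$.
There is no loss if $T$ is right-computable. There is also no loss, for any
$T\in(0,1)$, if $V$ satisfies a counting condition which some optimal machines
meet. Thus, whether Tadaki's theorem extends to all $T$ depends on the machine.
\end{quotation}

\begin{quotation}
\noi\textit{Key words\/}:
algorithmic information theory, Chaitin $\Omega$ number, partial randomness,
compressible strings, logical depth, program-size complexity
\end{quotation}

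\section{Introduction}

Algorithmic information theory measures the information in a binary string $s$
by its program-size complexity $H(s)$. A real $\alpha$ is random when the
complexity of its first $n$ bits $\rest{\alpha}{n}$ is at least $n-O(1)$, and
Chaitin's halting probability $\Omega$ is the standard example \cite{C75}.
Tadaki \cite{T02} called $\alpha$ \textit{weakly Chaitin $T$-random} when
$H(\rest{\alpha}{n})\ge Tn-O(1)$, and gave a variant of $\Omega$ with this
property for each computable $T\in(0,1]$.

In \cite{T10} he obtained such reals from compressible strings instead of
halting programs. For an optimal prefix-free machine $V$ he defined
\begin{equation*}
  \CSb_V(T)=\sum_{H_V(s)<T\abs{s}}2^{-\abs{s}},
\end{equation*}
and proved that $\CSb_V(T)$ is weakly Chaitin $T$-random for every
left-computable $T\in(0,1]$. Here $T$ enters only as a threshold. For $T<1$,
the first $n$ bits of the sum depend essentially only on the position of $T$
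among the fractions with denominator $O(n)$, and $O(n)$ such fractions lie
within $1/n$ of $T$. So at most about $\log_2 n$ bits of information on $T$
seem to be at stake. This raises the question whether the hypothesis on $T$ is
needed at all.

In this paper we show that it is needed, and we find the worst possible loss.
On any interval $(\sigma,\tau)$ with rational endpoints $0<\sigma<\tau<1$, a
suitable machine loses $\beta\log_2 n$ bits infinitely often at a comeager set
of thresholds, where $\beta<1$ is prescribed (Theorem~\ref{example}). On the
other hand, each machine has a coefficient $\beta<1$ which bounds its loss
throughout the interval (Theorem~\ref{lower}). The supremum of the coefficient
is therefore $1$, and it is not attained. We then give two cases without loss.
First, Tadaki's conclusion holds for every right-computable $T\in(0,1)$ and
every $V$ (Theorem~\ref{right}), although it can fail for a limit-computable
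$T$. Second, it holds for every $T\in(0,1)$ if $V$ has, up to a constant factor,
the largest possible number of strings of each length and complexity
(Theorem~\ref{regular}). The three lower bounds come from one inequality
(Theorem~\ref{depth}). It says that an approximation to $\CSb_V(r)$ is more
expensive the earlier it is announced, a property akin to Bennett's logical
depth \cite{B88}.

The closest later results we know concern other functions built from $\Omega$.
H\"olzl et al.~\cite{HMMSY20} studied $\sum2^{-H(s)}$ over the prefixes $s$ of
a sequence. Li et al.~\cite{LZZZ25} studied the same sum over the strings to
the left of a sequence, and found a non-random value at a limit-computable
argument. Machine dependence of restricted halting probabilities was studied
by Figueira, Stephan, and Wu \cite{FSW06}. We know of no published result on
the partial randomness of $\CSb_V(T)$ for $T$ not left-computable. The device
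of pushing a real past a predicted value, used in Theorem~\ref{depth}, is due
to Ku\v{c}era and Slaman \cite{KS01}. The count of approximations in
Theorem~\ref{example} is the usual argument for strict $T$-compressibility;
see \cite[Theorems~4 and~8]{T10} and Calude, Hay, and Stephan \cite{CHS11}.

Section~\ref{preliminaries} fixes notation. Section~\ref{failure} constructs
the example. Section~\ref{early} proves the inequality for early
approximations, and Section~\ref{arbitrary} derives the general lower bound.
Section~\ref{noloss} treats the two cases without loss.

\section{Preliminaries}
\label{preliminaries}

We write $\N$ for the natural numbers including $0$, $\N^+$ for the positive
ones, and $\log$ for $\log_2$. The length of a binary string $s$ is $\abs{s}$.
Rationals and tuples are identified with strings in a fixed effective way. For
$\alpha\in[0,1)$, $\rest{\alpha}{n}$ is the string $x$ of length $n$ with
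$0.x\le\alpha<0.x+2^{-n}$. A real is \textit{limit-computable} if it is the
limit of a computable sequence of rationals. It is \textit{left-computable}
(\textit{right-computable}) if the sequence can be taken nondecreasing
(nonincreasing). Limit-computability is equivalent to computability from the
halting problem.

\subsection{Algorithmic Information Theory}

A \textit{prefix-free machine} $V$ is a partial recursive function on strings
whose domain is prefix-free. We put $H_V(s)=\min\{\abs{\pi}\mid V(\pi)=s\}$.
The machine is \textit{optimal} if $H_V\le H_M+O(1)$ for each prefix-free
machine $M$. We fix an optimal $U$, write $H=H_U$, and let
$\pi_1,\pi_2,\dotsc$ be a recursive enumeration of $\Dom U$ without repetition.
We use two standard results \cite{C75,DH10}.

\smallskip
\noi\textit{Kraft--Chaitin theorem.}
Given a recursive sequence of \textit{requests} $(p,s)$ with $\sum2^{-p}\le1$,
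there is a prefix-free machine $V$ such that $H_V(s)$ is the least $p$ for
which $(p,s)$ is requested.

\smallskip
\noi\textit{Coding theorem.}
If $w\ge0$ is a lower semicomputable function with $\sum_zw(z)<\infty$, then
$H(z)\le-\log w(z)+O(1)$.

\smallskip
For an optimal $V$, let $b_V(p,q)=\#\{s\in\{0,1\}^q\mid H_V(s)\le p\}$. Then
\begin{equation}\label{count}
  \sum_{p,q}2^{-p}b_V(p,q)\le2,\qquad\text{and hence}\qquad
  b_V(p,q)\le2^{p-H(p,q)+O(1)}.
\end{equation}
Fewer than $2^q$ programs are shorter than $q$, so some string of each length
$q$ has $H_V(s)\ge q$.

For every optimal $V$, the function $H_V$ is also the complexity function of a
prefix-free machine which is universal by adjunction, that is, which simulates
each prefix-free machine when a fixed prefix is put before its programs
\cite[Proposition~2(b)]{BKS25}. Since $\CSb_V$ depends only on $H_V$, all the
machines constructed below may be taken universal in this stronger sense.

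\subsection{Partial Randomness of $\CSb_V(T)$}

The result to be improved is the following.

\begin{theorem}[Tadaki {\cite[Theorem~8(i)]{T10}}]\label{tadaki}
If $V$ is an optimal prefix-free machine and $T\in(0,1]$ is left-computable,
then $\CSb_V(T)$ is left-computable and weakly Chaitin $T$-random.\qed
\end{theorem}

We call $2^{-\abs{s}}$ the \textit{mass} of $s$, and $q-p$ the
\textit{height} of a pair $(p,q)$. Since $\sum_s2^{-H_V(s)}\le1$, we have
\begin{equation}\label{tail}
  \sum_{\abs{s}-H_V(s)\ge n}2^{-\abs{s}}\le2^{-n}.
\end{equation}
In particular, $\CSb_V(T)\le1/2$ for $T\le1$. Throughout, $\sigma$ and $\tau$
are rationals with $0<\sigma<\tau<1$.

\section{Failure of Weak Chaitin $T$-Randomness}
\label{failure}

\begin{theorem}\label{example}
For all $\sigma,\tau$ and every $\beta<1$, there is an optimal prefix-free
machine $V$ with the following property. The set of $T\in(\sigma,\tau)$ for
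which
\begin{equation*}
  H(\rest{\CSb_V(T)}{n})\le Tn-\beta\log n\quad\text{for infinitely many }n
\end{equation*}
is comeager in $(\sigma,\tau)$ and contains a limit-computable real.
\end{theorem}

The construction works just to the right of a rational $r$. We confine a block
of about $(\log n)/r$ bits of the sum, ending at position $n$, to at most $n$
patterns. We then prescribe the jumps of $\CSb_V$ at nearby fractions, so that
each pattern is cancelled on some interval of thresholds. On the interval which
belongs to the true pattern, the block costs only $O(1)$ bits to describe.

\begin{proof}
\textit{Parameters.}
Choose $b\in\N^+$ so large that $\sigma b/(\sigma b+2)>\beta$ and
$B^\tau+2\le B$, where $B=2^b$. Put $C=B+\sum_{i\ge1}2^{-(1-\tau)i}$, and choose
$c\in\N$ with $3\cdot2^{-c}(1+4BC)\le1$. Let $r_1,r_2,\dotsc$ be a recursive
enumeration of $\Q\cap(\sigma,\tau)$, and let $v_e$ be the reduced denominator
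of $r_e$. For a multiple $n_e$ of $b$, put
\begin{gather*}
  W_e=\Bigl(r_e,\;r_e+\frac1{v_en_e}\Bigr],\qquad
  N_e=\Bigl\lceil\frac{n_e}{1-\tau}\Bigr\rceil,\\
  A_e=\lceil B^{r_e}\rceil+1,\qquad
  L_e=\max\{L\mid A_e^L\le\sigma n_e/v_e\}.
\end{gather*}
Note that $A_e\le B$ and $B^{L_e}\le n_e^{1/\sigma}$. With $N_0=0$, we can
therefore compute $n_1,n_2,\dotsc$ in turn so that $W_e\subset(\sigma,\tau)$ and
\begin{gather}
  n_e\ge2^{e+v_e},\qquad b\le bL_e\le n_e/2,\qquad N_{e-1}<n_e/2,
  \label{growth1}\\
  B^{L_e}2^{-\sigma^2n_e}\le2^{-c-e},\qquad
  \sum_{e'<e}2^{-(1-\tau)(n_e/2-n_{e'})}\le\frac1{4B}.
  \label{growth2}
\end{gather}
We omit the index $e$ when it is fixed.

Every fraction in $W$ has denominator at least $n$. Let $M=A^L$. Since
$M\le\sigma n/v$, we can choose integers $q_1>\dots>q_M$ in $(n,(1+\sigma)n]$
such that each $p_i=rq_i+1/v$ is an integer. Put $\rho_i=p_i/q_i$ and
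$\rho_{M+1}=\max W$. Then $r<\rho_1<\dots<\rho_{M+1}$. Let $Y$ be the set of the
$M$ integers in $[0,B^L)$ all of whose base-$B$ digits are less than $A$. List
the numbers $B^L-y$, $y\in Y$, as $o_1<\dots<o_M$. Put $o_0=0$ and
\begin{equation*}
  m_i=(o_i-o_{i-1})2^{q_i-n}.
\end{equation*}

\textit{Construction.}
We issue requests $(p,s)$, each at \textit{cost} $2^{-p}$. A string $s$ is
\textit{fresh} if no request $(p,s)$ with $p<\abs{s}$ has been issued so far.
At each moment, $\alpha_e$ denotes the total mass of the strings $s$ which have
a request with $p\le r_e\abs{s}$. Write $\alpha_e=\sum_{k\ge1}d_kB^{-k}$ with
finitely many nonzero digits. With $K=n/b$, the digits $d_k$ for $K-L<k\le K$
are the \textit{controlled} digits. Stage $t\ge1$ consists of the following
steps.
\begin{enumerate}
\item \textit{Install.} For $e=t$ and each $i\le M$, choose $m_i$ fresh strings
  $s$ of length $q_i$ and request $(p_i,s)$ for each. Call them
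  $(e,i)$-\textit{markers}.
\item \textit{Copy.} Let $s=U(\pi_t)$ and $p=\abs{\pi_t}+c$. If
  $n_e\le\abs{s}\le N_e$ and $p/\abs{s}\in W_e$ for some $e$, increase $p$ to
  the least integer with $p/\abs{s}>\max W_e$. Request $(p,s)$.
\item \textit{Replace.} If this $s$ is an $(e,i)$-marker and $p<p_i$, it ceases
  to be a marker. Choose a fresh string $s'$ of length $q_i$, request
  $(p_i,s')$, and make $s'$ an $(e,i)$-marker.
\item \textit{Correct.} For $e=1,\dots,t$ in turn, repeat the following as long
  as some controlled digit of $\alpha_e$ is at least $A$. Take the first such
  digit $d_k$, choose $B-d_k$ fresh strings $s$ of length $bk$, and request
  $(\lfloor rbk\rfloor,s)$ for each.
\end{enumerate}
The installations, replacements, and corrections for $e$ use only strings with
lengths in $(n_e/2,N_e]$. These ranges are disjoint by \eqref{growth1}.

\textit{The total cost.}
The copies cost at most $2^{-c}$ in all. So do the replacements, since each
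costs less than the copy which causes it. As $q_i-p_i\le(1-\sigma^2)n$, the
installation for $e$ costs at most $B^L2^{-\sigma^2n}$. By \eqref{growth2}, all
installations together also cost at most $2^{-c}$.

To bound the corrections, we use the potential $\Pi=\sum_e\Pi_e$, where
\begin{equation*}
  \Pi_e=\sum_{K-L<k\le K}d_kB^{-rk}
  +2^{-rn}\bigl(2^n\alpha_e-\lfloor2^n\alpha_e\rfloor\bigr).
\end{equation*}
It is nonnegative and initially $0$. Carrying never increases $\Pi_e$, because
$B\cdot B^{-rk}\ge B^{-r(k-1)}$ and a carry from the fractional part into $d_K$
is neutral. Suppose that a request $(p,s)$ with $\abs{s}=q$ adds $2^{-q}$ to
$\alpha_e$. Then $2^{-rq}\le2^{-p}$, and $\Pi_e$ increases by at most
\begin{equation}\label{increase}
  \begin{cases}
    0&\text{if }q\le n-bL,\\
    B\,2^{-p}&\text{if }n-bL<q\le n,\\
    2^{-rn}2^{n-q}\le2^{-p}2^{-(1-\tau)(q-n)}&\text{if }q>n.
  \end{cases}
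\end{equation}
The middle case occurs for at most one $e$. Thus each request increases $\Pi$
by at most $C$ times its cost.

Now consider one correction of the digit $d_k$ for $e$. Its cost $\kappa$ is at
most $2B\cdot B^{-rk}$. It resets $d_k$ to $0$ and produces a carry, so it
decreases $\Pi_e$ by at least
\begin{equation*}
  (A-B^r)B^{-rk}\ge B^{-rk}\ge\kappa/(2B).
\end{equation*}
By \eqref{increase}, it leaves $\Pi_{e'}$ unchanged for $e'>e$. By
\eqref{growth2} and \eqref{increase}, it increases $\sum_{e'<e}\Pi_{e'}$ by at
most $\kappa/(4B)$. Hence $\Pi$ decreases by at least $\kappa/(4B)$. It follows
that, after any finite number of steps, the total cost is at most
$3\cdot2^{-c}(1+4BC)\le1$.

This bound also shows, by induction, that every step can be carried out. Before
each step at least $2^{q-1}$ strings of length $q$ are fresh, and by
\eqref{growth1} no step needs more. Each loop of corrections ends, since each
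correction lowers $\Pi_e$ by at least $2^{-rn}$. Let $V$ be the machine given by
the Kraft--Chaitin theorem. The copy step increases $p$ by at most
$N_e/n_e+1=O(1)$, so $V$ is optimal.

\textit{An interval of simple values.}
Fix $e$. Each replacement uses up a fresh string, so the $(e,i)$-markers
eventually stabilize. The final ones are $m_i$ strings of length $q_i$ with
$H_V(s)=p_i$. They account for all strings $s$ with $\abs{s}\le N$ and
$H_V(s)/\abs{s}\in W$. Indeed, such a string has length at least $n$, so its
least request is neither a copy nor a correction, and does not belong to another
index $e'$. By \eqref{tail}, the longer strings with $H_V(s)/\abs{s}\in W$ have
total mass at most $2^{-n}$. Let $\alpha^\infty$ be the limit of $\alpha_e$. We
obtain
\begin{equation}\label{cells}
  0\le\CSb_V(T)-\alpha^\infty-o_i2^{-n}\le2^{-n}
  \qquad\text{for all }T\in(\rho_i,\rho_{i+1}).
\end{equation}

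At each stage $t\ge e$, all controlled digits are less than $A$ when the loop
for $e$ ends. Let $\alpha^*$ be the value of $\alpha_e$ at the first such moment
for which $\alpha^\infty-\alpha^*\le2^{-n}$. Put $n'=n-bL$ and
$z=\lfloor2^{n'}\alpha^*\rfloor$. Then $\lfloor2^n\alpha^*\rfloor=B^Lz+y$ for
some $y\in Y$. Take $i$ with $o_i=B^L-y$, and let $J_e=(\rho_i,\rho_{i+1})$. By
\eqref{cells},
\begin{equation}\label{cancel}
  \lfloor2^n\,\CSb_V(T)\rfloor-B^L(z+1)\in\{0,1,2\}
  \qquad\text{for all }T\in J_e.
\end{equation}

The increments $2^{-q}$ of $\alpha_e$ satisfy $\sum2^{-rq}\le1$. So at most
$2^{rn'}$ of them have $q\le n'$, and these are multiples of $2^{-n'}$. The
others sum to at most $2^{rn'-n'}$. Hence $\lfloor2^{n'}\alpha_e\rfloor$ changes
at most $2^{rn'+1}$ times during the construction. Given $e$, we can therefore
specify $z$ by exactly $\lceil rn'\rceil+2$ bits. Since $r<T$, \eqref{cancel}
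gives
\begin{equation*}
  H(\rest{\CSb_V(T)}{n})\le Tn-rbL+2\log e+O(1)
  \qquad\text{for all }T\in J_e,
\end{equation*}
with a constant independent of $e$. From $\log A\le rb+2$ and the maximality of
$L$ we get
\begin{equation*}
  rb(L+1)\ge\frac{\sigma b}{\sigma b+2}\,\log\frac{\sigma n}{v}.
\end{equation*}
By \eqref{growth1}, $\log e+\log v\le2\log\log n$. Thus, for all sufficiently
large $e$, every $T\in J_e$ satisfies
$H(\rest{\CSb_V(T)}{n_e})\le Tn_e-\beta\log n_e$.

Finally, $J_e\subset(r_e,r_e+1/n_e]$, so every open subinterval of
$(\sigma,\tau)$ contains the closures of infinitely many $J_e$. Hence the reals
lying in infinitely many $J_e$ form a dense $G_\delta$ set. The halting problem
computes the map $e\mapsto J_e$. It therefore computes a sequence
$e_1<e_2<\dotsb$ with $\overline{J_{e_{h+1}}}\subset J_{e_h}$, and also the
common point of these intervals.
\qed
\end{proof}

\section{The Cost of Early Approximations to $\CSb_V(T)$}
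\label{early}

From now on, $V$ is an arbitrary optimal prefix-free machine, and we write $F$
for $\CSb_V$. Fix a recursive enumeration of $\Dom V$ without repetition. Let
$p_t$ be the length of the $t$th program and $q_t$ the length of its output.
Let $H_t(s)$ be the least length of a program for $s$ among the first $t$, or
$\infty$ if there is none. Put
\begin{equation*}
  F_t(T)=\sum_{H_t(s)<T\abs{s}}2^{-\abs{s}}.
\end{equation*}
Then
\begin{equation}\label{move}
  0\le F_t(T)-F_{t-1}(T)\le2^{-q_t},\quad\text{and}\quad
  F_t(T)=F_{t-1}(T)\text{ unless }p_t<Tq_t.
\end{equation}
A string $s$ is \textit{late at} $(T,t)$ if $H_V(s)<T\abs{s}\le H_t(s)$. The
late strings have total mass $F(T)-F_t(T)$. We first show that most of this
mass sits on a short range of lengths.

\begin{lemma}\label{settle}
There is a constant $C$, depending only on $V$ and $\tau$, with the following
property. Let $0<T\le\tau$ and $t,m\in\N$, and suppose that
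$F(T)-F_t(T)<2^{-m}$. Then no string of length at most $m$ is late at $(T,t)$,
and:
\begin{enumerate}
\item[(i)] $H(t',m)\ge Tm-C$ for every $t'\ge t$;
\item[(ii)] for each $\ell\in\N$, the late strings longer than $m+\ell$ have
  total mass at most $C\,2^{-m-(1-\tau)\ell/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is clear. From $(t',m)$ we can compute the first string $s$
of length $m$ with $H_{t'}(s)\ge m$. It is not late, so $H_V(s)\ge Tm$. This
proves (i).

For each $(p,q)$, list the strings of length $q$ with $H_V(s)\le p$ in the order
in which this is discovered. For each $i\in\N$, whenever the size of the list
reaches a positive multiple of $2^i$, say at stage $t'$, add the weight
$2^{i-p}/(i+1)^2$ to the pair $(t',q)$. By \eqref{count} the total weight is
finite.

Let $q>m$, and suppose that the number of late strings of length $q$ lies in
$[2^i,2^{i+1})$. These are the strings which enter the list for
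$p=\lceil Tq\rceil-1$ after stage $t$. So some $t'>t$ receives the above weight,
and the coding theorem gives
\begin{equation*}
  H(t',m)\le Tq-i+2\log(i+1)+2\log(q-m+1)+O(1).
\end{equation*}
Together with (i), this yields $i\le\frac{1+\tau}2(q-m)+O(1)$. Summing
$2^{i+1-q}$ over $q>m+\ell$ proves (ii).
\qed
\end{proof}

\begin{definition}
A \textit{forecast} is a tuple $(t,r,n,a)$ with $t,n\in\N^+$,
$r\in\Q\cap[\sigma,\tau]$, and $a\in\Q\cap[0,1]$. It is \textit{correct} if
$a-2^{-n}\le F(r)<a$. A \textit{schedule} is an algorithm which, given $t$,
outputs a finite list of forecasts with first component $t$, each with a
positive rational weight, such that the sum of all weights over all $t$ is
finite.\qed
\end{definition}

\begin{theorem}\label{depth}
For every schedule there are $\gamma\in(0,1)$ and $c\in\N$ such that each
correct forecast $(t,r,n,a)$ listed with weight $w$ satisfies
\begin{equation*}
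  -\log w\ge rn+\gamma\log\max\{1,\;2^n(a-F_t(r))\}-c.
\end{equation*}
\end{theorem}

\begin{proof}
For each $\ell\in\N^+$ we run a process with parameter $\gamma=2^{-\ell}$. At a
stage $u\ge t$, the \textit{distance} and the \textit{value} of a forecast
$(t,r,n,a)$ are
\begin{equation*}
  D_u=\max\{2^{-n},\;a-F_u(r)\},\qquad
  \val_u=2^{-rn}(2^nD_u)^{-\gamma}.
\end{equation*}
Its \textit{type} at stage $u$ is the pair of integers $(p,q)$ determined by
\begin{equation*}
  2^{-q-1}<D_u\le2^{-q},\qquad p<rq\le p+1.
\end{equation*}
Note that $0\le q\le n$.

At stage $u$, the process first \textit{admits} each forecast in the $u$th list
for which $\val_u\le\gamma w$. An admitted forecast is \textit{live} until it is
retired. Next, for each type $(p,q)$ whose live forecasts have total value at
least $2^{-p-3}$, the process \textit{retires} all of them and records a
\textit{push} $(u,p,q)$. All numbers compared are real algebraic, so the process
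is effective uniformly in $\ell$.

Let $\Phi_u$ be the total value of the live forecasts at the end of stage $u$,
with $\Phi_0=0$. Let $A_u$ be the total value admitted at stage $u$, and let
$K_u$ be the sum of $2^{-p-3}$ over the pushes of stage $u$. We claim that
\begin{equation}\label{amortized}
  \Phi_u+K_u\le\Phi_{u-1}+A_u+C'\gamma\,2^{-p_u},
\end{equation}
where $C'$ depends only on $\sigma$ and $\tau$.

Consider the forecasts which are live just before the retirements of stage $u$.
Define the \textit{old value} of each to be $\val_u$ if it was admitted at stage
$u$, and $\val_{u-1}$ otherwise. The old values sum to $\Phi_{u-1}+A_u$. Fix a
type $(p,q)$, and let $S$ and $S'$ be the sums of the current and of the old
values over this type. The type contributes $\min\{S,2^{-p-3}\}$ to
$\Phi_u+K_u$. Put $i=q-q_u$ and $\kappa(i)=\ln(1+2^{i+1})$. By \eqref{move}, a
forecast of this type admitted earlier has $D_{u-1}/D_u\le1+2^{i+1}$. Hence
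$S'\ge e^{-\gamma\kappa(i)}S$, and so
\begin{equation}\label{pertype}
  \min\{S,2^{-p-3}\}\le S'+\gamma\,\kappa(i)\,2^{-p-3}.
\end{equation}
Moreover, $S'=S$ unless some forecast of this type has $p_u<rq_u$. In that case
\begin{equation*}
  p+1\ge rq>p_u+\min\{\sigma i,\tau i\}.
\end{equation*}
The last term of \eqref{pertype} is needed only for such types. Summing it over
them gives at most
\begin{equation*}
  \gamma\,2^{-p_u}\sum_{i\in\Z}\kappa(i)\,2^{-\min\{\sigma i,\tau i\}}.
\end{equation*}
The series converges, because $\kappa(i)\le i+2$ for $i\ge0$ and
$\kappa(i)\le2^{i+1}$ for $i<0$. This proves \eqref{amortized}.

Since $\sum_u2^{-p_u}\le1$ and $\sum_uA_u\le\gamma\sum w$, it follows that
$\sum_uK_u=O(2^{-\ell})$. For each push $(u,p,q)$ of the $\ell$th process, take
the first string $s$ of length $q$ with $H_u(s)\ge q$, and add the weight
$2^{\ell/2-p}$ to $s$. The total weight over all $\ell$ is finite. By the coding
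theorem, $H_V(s)\le p-\ell/2+O(1)$. Fix $\ell$ so large that $H_V(s)\le p$ for
all pushes of the $\ell$th process.

If a forecast is retired with the push $(u,p,q)$, then the string $s$ of this
push satisfies $H_V(s)\le p<rq\le H_u(s)$. So $s$ is late at $(r,u)$, and
\begin{equation*}
  F(r)\ge F_u(r)+2^{-q}\ge F_u(r)+D_u\ge a.
\end{equation*}
Thus a correct forecast is never retired. On the other hand, a correct forecast
has $D_u<2^{1-n}$ for all large $u$. Its type then satisfies $q\ge n-1$ and
$p\ge rn-2$, so $\val_u\ge2^{-rn-1}\ge2^{-p-3}$. If it were live, it would be
retired. Therefore no correct forecast is admitted. This means that
$\val_t>\gamma w$, which gives the assertion with $c=\ell$.
\qed
\end{proof}

\section{Lower Bound for an Arbitrary Threshold}
\label{arbitrary}

The following theorem shows that Theorem~\ref{example} cannot be extended to
$\beta=1$.

\begin{theorem}\label{lower}
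For every optimal prefix-free machine $V$ and all $\sigma,\tau$, there is
$\beta<1$ such that every $T\in(\sigma,\tau)$ satisfies
\begin{equation*}
  H(\rest{\CSb_V(T)}{n})\ge Tn-\beta\log n-O(1).
\end{equation*}
\end{theorem}

We turn a shortest program for $\rest{F(T)}{n}$ into a forecast by naming a
fraction near $T$. If the program appears when the sum has nearly converged,
there are few fractions to choose from. If it appears earlier, there may be
many, but Theorem~\ref{depth} then gives a stronger bound.

Let $R_n$ be the set of fractions $p/q\in[\sigma,\tau]$ with $q-p\le n$. Their
denominators are at most $n/(1-\tau)$. Hence an interval of length $1/n$
contains $O(n)$ members of $R_n$. Fix $\Lambda\in\N^+$ with
$2^{(1-\tau)\Lambda/2}\ge\max\{2,C\}$, where $C$ is the constant of
Lemma~\ref{settle}.

We define a schedule. Given $t$, let $x=U(\pi_t)$ and $n=\abs{x}$. The list is
empty unless $n\ge3$ and $0.x\le1/2$. For each pair $j,k\in\{0,\dots,n\}$, let
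\begin{equation*}
  E=\{r\in R_n\mid\lceil rn\rceil=k\text{ and }F_t(r)\ge0.x-2^{j-n}\}.
\end{equation*}
The \textit{label} of $r\in E$ is the tuple consisting of
\begin{equation*}
  \lfloor2^nF_t(r)\rfloor\qquad\text{and}\qquad
  \lceil rq\rceil\quad\text{for }n-j<q\le n-j+\Lambda(j+1).
\end{equation*}
Each coordinate is nondecreasing in $r$. Take the least element of $E$ with each
label that occurs, and list these elements as $r_1<r_2<\dotsb$. With
$g(z)=(\abs{z}+1)^{-2}$, the schedule lists each forecast
\begin{equation}\label{forecast}
  (t,\;r_\nu,\;n-2,\;0.x+2^{1-n})
\end{equation}
with the weight
\begin{equation*}
  2^{-\abs{\pi_t}}\,g(k-\abs{\pi_t})\,g(j)\,\nu^{-1}g(\lfloor\log\nu\rfloor).
\end{equation*}
The total weight is finite.

Now let $T\in(\sigma,\tau)$, and let $n$ be sufficiently large. For the rest of
the paper we use the following data:
\begin{itemize}
\item $x=\rest{F(T)}{n}$, $k=\lceil Tn\rceil$, and $d=k-H(x)$;
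\item $t$ is such that $\pi_t$ is a shortest program for $x$;
\item $\rho$ is the least member of $R_n$ with $\rho\ge T$;
\item $j$ is the least natural number with $F(\rho)-F_t(\rho)<2^{j-n}$.
\end{itemize}
Then $j\le n$. Since $k/n\in R_n$, we have $\lceil\rho n\rceil=k$. The interval
$[T,\rho)$ contains no member of $R_n$, so \eqref{tail} gives
\begin{equation}\label{near}
  0.x\le F(T)\le F(\rho)\le F(T)+2^{-n}<0.x+2^{1-n}.
\end{equation}
Hence $\rho$ belongs to the set $E$ for these $t,j,k$. Let $r_\nu$ be the listed
element with the label of $\rho$. Let $\mu$ be the number of values which
$\lfloor2^nF_t(r)\rfloor$ takes on the interval $[r_1,\rho]$.

\begin{lemma}\label{key}
We have $\nu=O(n)$ and $\nu\le\mu+O(j+1)=O(2^j)$. Moreover, there is
$\delta\in(0,1)$, depending only on $V$, $\sigma$, and $\tau$, such that
\begin{equation}\label{master}
  d-2\log(\abs{d}+1)\le\log\nu-\delta j+O(1).
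\end{equation}
\end{lemma}

\begin{proof}
The set $E$ lies in an interval of length $1/n$, so $\nu=O(n)$. On this interval
each coordinate $\lceil rq\rceil$ of the label changes $O(1)$ times, because
$q=O(n)$. There are $\Lambda(j+1)$ such coordinates, so $\nu\le\mu+O(j+1)$. By
\eqref{near} and the definition of $E$, we have $\mu\le2^j+2$.

Put $r=r_\nu\le\rho$. The difference $F(\rho)-F(r)$ is the total mass of the
strings $s$ with
\begin{equation}\label{between}
  r\abs{s}\le H_V(s)<\rho\abs{s}.
\end{equation}
Those which are not late at $(\rho,t)$ satisfy $r\abs{s}\le H_t(s)<\rho\abs{s}$.
Their mass is at most $F_t(\rho)-F_t(r)$, which is less than $2^{-n}$ because
the labels agree. The late ones are longer than $n-j$ by Lemma~\ref{settle}. In
fact they are longer than $n-j+\Lambda(j+1)$, since \eqref{between} is
impossible when $\lceil r\abs{s}\rceil=\lceil\rho\abs{s}\rceil$. By
Lemma~\ref{settle}(ii) and the choice of $\Lambda$, their mass is at most
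$2^{-n}$. Thus $0\le F(\rho)-F(r)<2^{1-n}$. By \eqref{near}, the forecast
\eqref{forecast} is correct.

If $j\ge1$, then
\begin{equation*}
  0.x+2^{1-n}-F_t(r)>F(\rho)-F_t(\rho)\ge2^{j-1-n}.
\end{equation*}
So, for every $j$, the logarithm on the right of Theorem~\ref{depth} is at least
$j-3$. Since $rn>k-1$, that theorem gives
\begin{multline*}
  H(x)+2\log(\abs{d}+1)+2\log(j+1)+\log\nu+2\log(\log\nu+1)\\
  \ge k+\gamma j-O(1).
\end{multline*}
As $\log\nu\le j+O(1)$, we obtain \eqref{master} with $\delta=\gamma/2$. The
schedule does not depend on $T$, so neither does $\delta$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{lower}]
By Lemma~\ref{key}, $j\ge\log\nu-O(1)$ and $\log\nu\le\log n+O(1)$. The right
side of \eqref{master} is therefore at most $(1-\delta)\log n+O(1)$. It follows
that $d\le(1-\delta/2)\log n+O(1)$. Take $\beta=1-\delta/2$.
\qed
\end{proof}

\section{Weak Chaitin $T$-Randomness without Left-Computability}
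\label{noloss}

In this section we give two conditions under which the loss disappears. Rational
$T$ are covered by Theorem~\ref{tadaki}. In both proofs we therefore assume that
$T$ is irrational, choose $\sigma<T<\tau$, and keep the notation of
Section~\ref{arbitrary}. We have to bound $d$ from above independently of $n$.

\begin{theorem}\label{right}
For every optimal prefix-free machine $V$ and every right-computable
$T\in(0,1)$, the real $\CSb_V(T)$ is weakly Chaitin $T$-random.
\end{theorem}

\begin{proof}
Let $T_1\ge T_2\ge\dotsb$ be a computable sequence of rationals converging to
$T$. We define a second schedule. Given $u$, let $y=U(\pi_u)$. If $\abs{y}\ge3$,
$0.y\le1/2$, and $R_{\abs{y}}$ has a member $r\ge T_u$, take the least such $r$
and list
\begin{equation*}
  (u,\;r,\;\abs{y}-2,\;0.y+2^{1-\abs{y}})
\end{equation*}
with weight $2^{-\abs{\pi_u}}$.

Since $T<\rho$, there is a least $u^*$ with $T_{u^*}\le\rho$. If $t\ge u^*$, the
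forecast listed at stage $t$ has $r=\rho$, and it is correct by \eqref{near}.
Theorem~\ref{depth} then gives $H(x)\ge Tn-O(1)$.

Suppose that $t<u^*$. The number $u^*$ is computable from $\rho$, so
$H(u^*,n-j)=O(\log n)$. By Lemma~\ref{settle}(i) applied to $\rho$, we get
$n-j=O(\log n)$. Since $\nu=O(n)$, the right side of \eqref{master} is bounded
from above. Hence so is $d$.
\qed
\end{proof}

The second condition asks that the upper bound \eqref{count} be attained at each
exact value of the complexity. It is a counterpart of the count of compressible
strings in \cite[Theorem~5]{T10}.

\begin{definition}
An optimal prefix-free machine $V$ is \textit{regular} if there is $c\in\N$ such
that
\begin{equation*}
  \#\{s\in\{0,1\}^q\mid H_V(s)=p\}\ge2^{p-H(p,q)-c}
\end{equation*}
whenever $H(p,q)+c\le p<q$.\qed
\end{definition}

\begin{theorem}\label{regular}
Regular machines exist. If $V$ is regular, then $\CSb_V(T)$ is weakly Chaitin
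$T$-random for every $T\in(0,1)$.
\end{theorem}

\begin{proof}
For $b\in\N^+$, define $V(0^b\pi)=U(\pi)$ and
\begin{equation*}
  V(1\pi z)=\pi z10^{q-p}\qquad
  \text{if }U(\pi)=(p,q),\ p<q,\text{ and }\abs{1\pi z}=p.
\end{equation*}
This is an optimal prefix-free machine, and each string has at most one program
beginning with $1$. If $H(p,q)<p<q$, at least $2^{p-1-H(p,q)}$ strings of length
$q$ have such a program of length $p$. Each of them has $H_V(s)=p$, unless
$H(s)\le p-b-1$. By \eqref{count} for $U$, the number of exceptions is at most
\begin{equation*}
  2^{p-H(p,q)-b+2\log(b+1)+O(1)},
\end{equation*}
where the constant does not depend on $b$. For large $b$, the machine is
therefore regular with $c=2$.

Now let $V$ be any regular machine. By \eqref{master}, it suffices to show that
$\nu=O(j+1)$. If $j\ge n/4$, this follows from $\nu=O(n)$. So assume that
$j<n/4$. By Lemma~\ref{key}, it is enough to prove that $\mu=O(j+1)$.

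Put $I=[r_1,\rho)$ and $G(p,q)=2^{p-q-H(p,q)}$. By \eqref{near} and the
definition of $E$,
\begin{equation*}
  F(\rho)-F(r_1)\le F(\rho)-F_t(r_1)\le3\cdot2^{j-n}.
\end{equation*}
Only finitely many pairs with $p/q\in[\sigma,\tau]$ violate $H(p,q)+c\le p$.
Since $T$ is irrational, their ratios lie outside $I$ for large $n$. Regularity
thus gives
\begin{equation}\label{smalljumps}
  G(p,q)=O(2^{j-n})\qquad\text{whenever }p/q\in I.
\end{equation}

Let $P$ be the set of pairs $(p,q)$ with $p/q\in I$ and height at most $n$. These
pairs have $H(p,q)=O(\log n)$. By \eqref{smalljumps} and $j<n/4$, their heights
exceed $2n/3$ for large $n$. In particular, they are primitive lattice vectors.
List them as $v_1,\dots,v_M$ in the order of their ratios. Every nonzero lattice
point of the triangle with vertices $0,v_i,v_{i+1}$ belongs to $P$, and hence is
a vertex. By Pick's theorem, the determinants $\det(v_i,v_{i+1})$ are all $1$ or
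all $-1$. Therefore $v_{i-1}+v_{i+1}$ is an integer multiple of $v_i$. Comparing
heights, we see that this integer lies strictly between $4/3$ and $3$, so it is
$2$. Thus $P$ is an arithmetic progression.

Suppose that $M\ge2$, and let $w$ be the common difference. Then
$\det(v_i,w)=\pm1$. The height of $w$ is not $0$, for otherwise this determinant
would be a multiple of the height of $v_i$. Reversing the order if necessary, we
may assume that the height of $w$ is positive. It is less than $n/3$, and hence
less than half the height of $v_i$. The integer solutions of $\det(v_i,w')=\pm1$
are the vectors $\pm w+hv_i$ with $h\in\Z$. So $w$ is the only solution whose
height is positive and less than half that of $v_i$. It follows that $v_1$ can be
computed from $v_i$ and $i$, whence $H(v_1)\le H(v_i)+2\log i+O(1)$. The height
of $v_i$ exceeds that of $v_1$ by at least $i-1$. By \eqref{smalljumps}, we get
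\begin{equation*}
  G(v_i)=O(i^22^{-i})\,G(v_1)=O(i^22^{-i}2^{j-n}).
\end{equation*}
This bound also holds when $M=1$. Consequently $\sum_{i>2j}G(v_i)=O(2^{-n})$.
The pairs of height greater than $n$ satisfy
$\sum G(p,q)\le2^{-n}\sum2^{-H(p,q)}\le2^{-n}$.

The function $F_t$ is a step function. For each pair $(p,q)$, the strings with
$H_t(s)=p$ and $\abs{s}=q$ contribute a jump at $p/q$, of size $O(G(p,q))$ by
\eqref{count}. Apart from at most $2j$ jumps, the total increase of $F_t$ on
$[r_1,\rho]$ is therefore $O(2^{-n})$. Hence $\mu=O(j+1)$.
\qed
\end{proof}

Theorems~\ref{example} and~\ref{regular} together show that the statement
``$\CSb_V(T)$ is weakly Chaitin $T$-random for every $T\in(0,1)$'' is true for
some optimal prefix-free machines and false for others.

\end{document}
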